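# Active Online Regression That Is Optimal on Every Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that can afford few labels should spend them according to the inputs it actually receives. Known guarantees for active online regression are optimal only in the worst case over a family of input streams. For linear and kernel regression with adversarial labels, we determine the optimal regret on *every* input stream and for *every* label budget, up to a universal constant. We give an efficient algorithm that, without knowing the stream, comes within a factor $O(\log T)$ of the best learner that knows it in advance, and we show that this factor is necessary. Uncertainty sampling and leverage-score sampling can be worse by a power of $T$. With realizable labels, no learner has a comparable guarantee. Up to a logarithmic factor, our characterization extends to intersections of ellipsoids, including Lipschitz classes on arbitrary metric spaces.

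## 1 Introduction

Online predictors must follow inputs whose nature changes over time, but they can seldom pay for every label. With $B$ labels for $T$ rounds, querying uniformly at random is optimal in the worst case (Cesa-Bianchi et al., 2005). On structured streams it is wasteful.

Chen, Luo, Ma and Zhang (2020) showed how to profit from one kind of structure. Suppose the stream interleaves hidden domains, where domain $u$ has $T_u$ inputs in a subspace of dimension $d_u$, and the labels are a fixed linear function plus noise. Their algorithm QuFUR has regret $\tilde O((\sum_u\sqrt{d_uT_u})^2/B)$ over a wide range of budgets. For each profile $\{(d_u,T_u)\}$ they also construct one stream on which this cannot be improved.

A general stream has no such profile, and the order, scale and overlap of its inputs all matter. This leaves the basic question open. *What is the least regret that $B$ labels can buy on a given stream, and can it be attained without seeing the stream in advance?*

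We answer both parts for linear and kernel regression, assuming only that the labels are bounded. Let $R^*(x,B)$ be the minimax regret of a learner that is told the whole stream $x=(x_1,\dots,x_T)$. Write $\|a\|_{t,\lambda}^2=a^\top(\lambda I+\sum_{s\le t}x_sx_s^\top)^{-1}a$, and define

$$
\Gamma(x,B)=\inf_{\substack{\lambda>0\\ a_t+b_t=x_t}}\Big\{\lambda+\sum_t\|x_t\|_{t,\lambda}^2+\frac1B\Big(\sum_t\|a_t\|_{t,\lambda}\Big)^2+\sup_{\|\theta\|\le1}\sum_t|\langle\theta,b_t\rangle|\Big\}.\tag{1}
$$

The first two terms are the classical regret bound under full supervision. The other two split each input into a part $a_t$ on which labels are spent and a part $b_t$ that is ignored.

Our main result is that, for every stream and every budget,

$$
\Gamma(x,B)/320\ \le\ R^*(x,B)\ \le\ 90\,\Gamma(x,B)\qquad\text{(Theorems 1 and 3).}
$$

The lower bound cannot choose convenient inputs, and it must defeat every adaptive query rule. We prove it with an adversary that hides a Gaussian vector and redraws whichever component a query exposes.

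We then remove the knowledge of the stream. One efficient algorithm has regret $O(\log T)\,(1+R^*(x,B))$ on all streams at once (Theorem 2), and no algorithm improves the factor $\log T$ (Theorem 4). The algorithm departs from uncertainty sampling: it spends labels on an unfamiliar direction only after that direction has recurred.

The choice of benchmark matters. With realizable labels, every learner loses a factor $\Omega(T^{1/3})$ on some stream against a learner that knows the stream (Theorem 5). Finally, Theorem 6 extends the characterization to constrained and non-linear classes.

## 2 Related works

**Label-efficient prediction.** Cesa-Bianchi et al. (2005) find the worst-case regret for expert advice under a label budget. Van der Hoeven et al. (2022) and Castro et al. (2023) give data-dependent query rules. We know of no earlier result that determines the optimal regret of budgeted regression on each input stream.

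**Selective sampling.** Cesa-Bianchi et al. (2009), Dekel et al. (2010) and Sekhari et al. (2023) allow adversarial inputs, assume a well-specified label model, and query uncertain inputs. The closest work, Chen et al. (2020), belongs to this line. Its guarantees hold with high probability and allow sub-Gaussian noise. Ours hold in expectation for bounded adversarial labels.

**Online linear regression.** The first two terms of (1) come from Vovk (2001) and Azoury and Warmuth (2001). Bartlett et al. (2015) study minimax regression on a fixed design, and Mourtada (2023) characterizes Gaussian sequential prediction for every constraint set. These works observe all labels.

**Active regression.** Chen and Price (2019), Chen, Li and Sun (2022) and Gajjar et al. (2026) select labels to approximate a least-squares solution, the last using enclosing ellipsoids. Ma et al. (2020) derive square-root leverage sampling for subsampled least squares. These works evaluate a fitted solution, whereas we evaluate the predictions made along the way.

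**Techniques.** Our predictor adapts the Online Newton Step (Hazan et al., 2007), and its analysis uses an auxiliary sequence as in Nemirovski et al. (2009). Lemma 1(b) is the little Grothendieck theorem (see Pisier, 2012). Multiplicative prices with a doubling guess come from online load balancing (Aspnes et al., 1997). Lemma 3 is a variant of a matrix inequality of Xie et al. (2025), and Lemma 6 follows Pinelis (1994). We prove the versions we use.

## 3 Setup and Preliminaries

### 3.1 Setup

**Protocol.** Inputs lie in the unit ball of $\mathbb R^d$. Until Section 5, the comparator set $\Theta$ is also the unit ball. The learner knows $T$ and an integer budget $1\le B\le T$. In round $t$:

1. The learner sees $x_t$ and predicts $\hat y_t$.
2. The adversary picks $y_t\in[-1,1]$. It may use all predictions so far and all earlier query decisions.
3. The learner picks $q_t\in\{0,1\}$, possibly at random, and sees $y_t$ only if $q_t=1$.

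We require $\sum_tq_t\le B$ on every run. The regret is

$$
R=\sum_t(\hat y_t-y_t)^2-\min_{\theta\in\Theta}\sum_t(\langle\theta,x_t\rangle-y_t)^2 .
$$

For a fixed stream, $R^*(x,B)$ is the infimum over learners, which may depend on $x$, of the supremum over adversaries of $\mathbb ER$. Our bounds do not depend on $d$, and our algorithms work in the span of the inputs. They therefore cover kernel regression.

**Notation.** Let $\|v\|_M^2=v^\top Mv$, $G_t=\sum_{s\le t}x_sx_s^\top$ and $M_t(\lambda)=\lambda I+G_t$. The online ridge leverage score is $\ell_t(\lambda)=\|x_t\|_{t,\lambda}^2$. For a sequence $b$, let $\|b\|_*=\sup_{\|\theta\|\le1}\sum_t|\langle\theta,b_t\rangle|$. A *split* is a pair of sequences with $a_t+b_t=x_t$. We set $0/0=0$.

We use Sion's (1958) minimax theorem in the following form. If a continuous function is convex in one argument over a compact convex set, and concave in the other over a convex set, then $\min\sup=\sup\min$.

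### 3.2 Baselines

Uniform sampling, QuFUR($\alpha$), and sampling by any fixed increasing function of $\ell_t(\lambda)$ share a property. A unit vector orthogonal to the past always receives the same query probability $p$, and no input receives more. This property is costly.

**Proposition 1.** *Let $B\ge2$ and $T=B^4$. There is a stream with $\Gamma(x,B)\le7\sqrt T$ on which every learner with this property and at most $B$ expected queries has $\mathbb ER\ge T^{3/4}/8$ for some noiseless linear labels.*

*Proof.* Let $n=B^3$. Show $T-n$ orthonormal vectors, followed by $n$ copies of a unit vector $e$ orthogonal to them. In (1), take $\lambda=\sqrt T$, and put the first part in $b$ and the second in $a$. The four terms are at most $\sqrt T$, $\sqrt T$, $4n/B=4\sqrt T$ and $\sqrt T$.

The budget forces $p\le B/(T-n)\le2/n$. Label the stream by $\pm e$ with a random sign. At each of the first $\lceil n/4\rceil$ copies of $e$, the sign is still unseen with probability at least $1/2$. So $\mathbb ER\ge n/8$. ∎

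## 4 Linear and kernel regression: algorithms and matching lower bounds on every stream

Section 4.1 gives the predictor and tunes it for a known stream. Section 4.2 tunes it online, and Section 4.3 gives the lower bounds. The proofs are in Appendices A and B.

### 4.1 Main algorithm: learning one part of each input

A *plan* supplies, once $x_t$ is seen, a split $x_t=a_t+b_t$, a ridge parameter $\lambda_t>0$, a weight $w_t\ge0$ and a probability $p_t$. We require that $\lambda_t$ be nondecreasing, that $w_t=0$ only if $b_t=0$, that $p_t=0$ only if $a_t=0$, and that

$$
W_t:=\sum_{s\le t}\frac{b_sb_s^\top}{w_s}\preceq\lambda_tI\ \text{ for all }t,\qquad\sum_tp_t\le\frac B2.\tag{2}
$$

> **Algorithm 1 (Split regression).** Set $\hat\theta_1=0$. In round $t$:
>
> 1. Predict $\hat y_t=\langle\hat\theta_t,x_t\rangle$ and toss a coin with bias $p_t$.
> 2. On tails, set $\tilde g_t=0$. On heads, query $y_t$ and set $\tilde g_t=(y_t-\hat y_t)/p_t$. If this query would exceed the budget, *halt* instead, and predict $0$ in all later rounds.
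> 3. With $H_t=\frac12M_t(\lambda_t)-\frac14W_t$, set $\hat\theta_{t+1}=\arg\min_{\theta\in\Theta}\|\theta-\hat\theta_t-\tilde g_tH_t^{-1}a_t\|_{H_t}$.

The update omits $b_t$, so it is biased. The term $-\frac14W_t$ gives up enough curvature to pay for this bias.

**Theorem 1.** *For every stream $x$ and budget $B$, there is a plan depending only on $(x,B)$ with which Algorithm 1 has $\mathbb ER\le90\,\Gamma(x,B)$ against every adversary.*

**Budgets above the dimension.** If $B\ge d$, ignoring saves only a constant factor. In that case $\Gamma$ is within a factor $5$ of

$$
\inf_{\lambda>0}\Big\{\lambda+\sum_t\ell_t(\lambda)+\frac1B\Big(\sum_t\sqrt{\ell_t(\lambda)}\Big)^2\Big\}\tag{3}
$$

(Appendix A.3). The split matters when the dimension exceeds the budget, as it typically does for kernels.

**Hidden domains.** If the inputs indexed by $I_u$ span $d_u$ dimensions, the usual log-determinant bound gives $\sum_{t\in I_u}\ell_t(1)\le d_u\ln(1+T)$. By Cauchy–Schwarz, every partition then satisfies

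$$
\Gamma\le1+\ln(1+T)\Big[\sum_ud_u+\frac1B\Big(\sum_u\sqrt{d_uT_u}\Big)^2\Big].
$$

The rate of Chen et al. (2020) is thus one particular upper bound on $\Gamma$.

### 4.2 Planning without knowing the stream

The online planner keeps a guess $\gamma$ for $\Gamma$ and a matrix $P$ that prices the act of ignoring. The price starts near zero, so new directions are ignored. Each ignored component raises the price multiplicatively, until learning that direction becomes the cheaper option.

> **Algorithm 2 (Online planner).** Set $L=\log_2(12T)$, $\gamma=1$, $S=0$ and $P=I/T$. On receiving $x_t$:
>
> 1. Let $(a_t,b_t)$ attain $s_t=\min_{a+b=x_t}\big\{\sqrt{\gamma/B}\,\|a\|_{t,\gamma}+\|b\|_P+\|b\|^2/\gamma\big\}$.
> 2. If $S+s_t+\ell_t(\gamma)>8\gamma$, double $\gamma$, reset $S=0$ and $P=I/T$, and return to step 1.
> 3. Add $s_t+\ell_t(\gamma)$ to $S$. With $u_t=b_t/\sqrt{\gamma s_t}$, add $P^{1/2}u_tu_t^\top P^{1/2}$ to $P$.
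> 4. Output $a_t$, $b_t$, $\lambda_t=2L\gamma$, $w_t=Ls_t$ and $p_t=\min\{1,Bs_t/(16L\gamma)\}$.

**Theorem 2.** *Algorithm 1 with the plan of Algorithm 2 makes at most $B$ queries. For a universal constant $C$, it satisfies*

$$
\mathbb ER\le C\log(2T)\,\big(1+\mathbb E\,\Gamma(x,B)\big)
$$

*against every adversary, including one that chooses the inputs adaptively.*

By Theorem 3 below, its regret on every fixed stream is $O(\log T)\,(1+R^*(x,B))$.

**Running time.** Apart from at most $L$ doublings in total, a round takes one second-order cone program, one matrix square root and one projection. Each has dimension $O(\min\{t,d\})$ and can be set up from inner products.

### 4.3 Lower bounds

**Theorem 3.** *For every stream $x$ and budget $B$, $R^*(x,B)\ge\Gamma(x,B)/320$.*

The adversary keeps a public vector and a hidden Gaussian vector, whose sum is the comparator. Each label is the public prediction, shifted toward the comparator's prediction. When a query exposes a component of the hidden vector, the adversary moves it into the public vector and draws a replacement. The learner's uncertainty is therefore unaffected by its queries. Each replacement costs the comparator a little, and duality supplies a covariance for which $B$ replacements are affordable.

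**Label-dependent queries do not help.** The coins of Algorithm 1 never depend on the labels, while Theorem 3 covers all learners. So on a known stream, using observed labels to choose queries improves the minimax regret by at most a constant factor.

Next, the logarithm in Theorem 2 cannot be removed.

**Theorem 4.** *Let $T$ be large enough and $\log_2^2T\le B\le T^{1/3}$. For every learner that is not told the stream, there are a one-dimensional stream $x$ and an adversary with $\mathbb ER\ge c\log T\,(1+R^*(x,B))$, where $c>0$ is universal.*

With realizable labels, a label bought early can be of great use later, and foresight is worth much more than a logarithm.

**Theorem 5.** *Let $T=B^2+B^3$. Let the labels be independent signs with means $\langle\theta^*,x_t\rangle$, where $\|\theta^*\|\le1$, and measure regret by $\sum_t(\hat y_t-\langle\theta^*,x_t\rangle)^2$. There are $B$ streams such that:*

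1. *On each, a learner that knows the stream has expected regret at most $2B$ for all $\theta^*$.*
2. *Every learner that is not told the stream has expected regret at least $B^2/32$ on one of them, for some $\theta^*$.*

## 5 Extension to constrained and non-linear classes

Let $Q_1,\dots,Q_N\succeq0$ have a positive definite sum, and let $\Theta=\{\theta:\max_i\|\theta\|_{Q_i}\le1\}$. The inputs may now have any norm. We assume that predictions lie in $[-1,1]$, and we include the $T$ matrices $x_tx_t^\top$ in the list, so $N\ge T$. Two examples are:

- the class $\{\|\theta\|\le C,\ |\langle\theta,x_t\rangle|\le1\text{ for all }t\}$ used by Chen et al. (2020), for any $C$, with $N=T+1$;
- the $1$-Lipschitz functions from any metric space to $[-1,1]$. Here $\theta$ lists the values at the input points, $x_t$ is a coordinate vector, and $N\le T^2$.

Let $R^*_\Theta$ be the minimax regret against $\Theta$. Let $\Gamma_\Theta=\inf_Q\Gamma(Q^{-1/2}x,B)$, where $Q$ ranges over positive definite convex combinations of the $Q_i$.

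**Theorem 6.** *For every such class, stream and budget,*

$$
\frac{\Gamma_\Theta}{960\ln(3N)}\le R^*_\Theta(x,B)\le90\,\Gamma_\Theta .
$$

The proof is in Appendix C.

## 6 Conclusion

Formula (1) gives the tradeoff between labels and regret on every stream, and $\Theta(\log T)$ is the price of not knowing the stream. Two questions remain open. The adversaries of Theorems 3, 4 and 6 react to past queries, and we have not determined the optimal regret when arbitrary labels are fixed in advance. Also, the upper bound of Theorem 6 uses the stream, and we have no analogue of Theorem 2 for those classes.

## References

- J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.
- K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
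- P. Bartlett, W. Koolen, A. Malek, E. Takimoto, M. Warmuth. Minimax fixed-design linear regression. *COLT*, 2015.
- R. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. arXiv:2302.08397, 2023.
- N. Cesa-Bianchi, C. Gentile, F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- C. Chen, Y. Li, Y. Sun. Online active regression. arXiv:2207.05945, 2022.
- X. Chen, E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- Y. Chen, H. Luo, T. Ma, C. Zhang. Active online learning with hidden shifting domains. arXiv:2006.14481, 2020.
- O. Dekel, C. Gentile, K. Sridharan. Robust selective sampling from single and multiple teachers. *COLT*, 2010.
- A. Gajjar, S. Kumar, A. Makkar, C. Musco, Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.
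- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.
- P. Ma, X. Zhang, X. Xing, J. Ma, M. Mahoney. Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms. *AISTATS*, 2020.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- G. Pisier. Grothendieck's theorem, past and present. *Bull. AMS*, 2012.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
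- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- V. Vovk. Competitive on-line statistics. *Int. Stat. Review*, 2001.
- S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries: adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

## A Proofs for upper bounds

Throughout the appendices, $D=\sup_{\theta\in\Theta}\sum_t|\langle\theta,x_t\rangle|$.

### A.1 Proof of Theorem 1

In this subsection the inputs may have any norm, and $\Theta$ may be any closed convex subset of the unit ball that contains $0$ and on which $|\langle\theta,x_t\rangle|\le1$ for all $t$.

**Lemma 1.** *Let $b$ be a sequence of vectors.*

*(a) $\sum_t\|b_t\|_\Sigma\le\sqrt{\pi\operatorname{tr}\Sigma/2}\,\|b\|_*$ for all $\Sigma\succeq0$, and $\sum_t\|b_t\|^2\le\|b\|_*^2$.*

*(b) There are $w_t\ge0$, zero only where $b_t=0$, with $\omega:=\sum_tw_t\le\sqrt{\pi/2}\,\|b\|_*$ and $\sum_tb_tb_t^\top/w_t\preceq\omega I$.*

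*(c) $D\le2B\,\Gamma(x,B)$.*

*Proof.* (a) For $h\sim\mathcal N(0,\Sigma)$,

$$
\sqrt{2/\pi}\sum_t\|b_t\|_\Sigma=\mathbb E\sum_t|\langle h,b_t\rangle|\le\|b\|_*\sqrt{\operatorname{tr}\Sigma}.
$$

For random signs $\epsilon_t$, we have $\sum_t\|b_t\|^2=\mathbb E\|\sum_t\epsilon_tb_t\|^2\le\|b\|_*^2$.

(b) Let $\Sigma\succeq0$ maximize $\sum_t\|b_t\|_\Sigma$ subject to $\operatorname{tr}\Sigma\le1$, and put $w_t=\|b_t\|_\Sigma$. Part (a) bounds $\omega$. If $b_t\neq0$ and $w_t=0$, then mixing in an $\varepsilon$ fraction of $b_tb_t^\top/\|b_t\|^2$ gains order $\sqrt\varepsilon$ and loses $O(\varepsilon)$, which is impossible. For a unit vector $v$, the derivative toward $vv^\top$ is nonpositive. This says $\sum_t\langle v,b_t\rangle^2/w_t\le\omega$.

(c) Fix $\lambda$ and a split, and let $A=\sum_t\|a_t\|_{t,\lambda}$. Every $\theta\in\Theta$ has $\|\theta\|^2_{M_t(\lambda)}\le\lambda+D$. Hence

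$$
D\le\|b\|_*+A\sqrt{\lambda+D}\le\|b\|_*+\tfrac12(A^2+\lambda+D).
$$

So $D\le2B(\lambda+A^2/B+\|b\|_*)$. ∎

**Lemma 2.** *Under any plan, Algorithm 1 halts with probability at most $\frac12e^{-B/6}$. With $\alpha_t=\|a_t\|_{t,\lambda_t}$,*

$$
\mathbb ER\le\mathbb E\Big[\tfrac52\lambda_T+16\sum_tw_t+24\sum_t\frac{\alpha_t^2}{p_t}+2D\,\mathbf 1\{\text{halt}\}\Big].
$$

*Proof.* Let $K_t$ count the heads in the first $t$ rounds. Then $2^{K_t}\exp(-\sum_{s\le t}p_s)$ is a supermartingale. So the halting probability is at most $2^{-B-1}e^{B/2}\le\frac12e^{-B/6}$.

Let $n$ be the halting round, or $T$ if there is none. Later rounds contribute at most $2D$ to the regret. For the analysis, perform the update in round $n$ as if its label were available.

Fix $\theta\in\Theta$. Put $\Delta_t=\theta-\hat\theta_t$, $g_t=y_t-\hat y_t\in[-2,2]$ and $\nu_t=g_t-\tilde g_t$. The regret against $\theta$ in round $t\le n$ equals

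$$
2\tilde g_t\langle a_t,\Delta_t\rangle+2\nu_t\langle a_t,\Delta_t\rangle+2g_t\langle b_t,\Delta_t\rangle-\langle x_t,\Delta_t\rangle^2.\tag{4}
$$

We bound the first three terms in turn.

*The estimated term.* By (2), $H_t\succeq\frac14M_t(\lambda_t)$. Projection does not increase the distance to $\theta$, so

$$
2\tilde g_t\langle a_t,\Delta_t\rangle\le\|\Delta_t\|_{H_t}^2-\|\Delta_{t+1}\|_{H_t}^2+4\tilde g_t^2\alpha_t^2 .
$$

Sum over $t$, with $H_0=0$ and $\lambda_0=0$. Expanding $H_t-H_{t-1}$ and using $\|\Delta_t\|\le2$ gives

$$
\sum_{t\le n}2\tilde g_t\langle a_t,\Delta_t\rangle\le2\lambda_n+\sum_{t\le n}\Big[\tfrac12\langle x_t,\Delta_t\rangle^2-\frac{\langle b_t,\Delta_t\rangle^2}{4w_t}+4\tilde g_t^2\alpha_t^2\Big].\tag{5}
$$

*The sampling error.* The best $\theta$ depends on the coins, so we need a bound that is uniform in $\theta$. On $\mathbb R^d$ define

$$
\Phi_t(z)=\sum_{s\le t}\big[2\nu_s\langle a_s,z-\hat\theta_s\rangle-\tfrac12\langle x_s,z-\hat\theta_s\rangle^2\big]-\tfrac12\lambda_t\|z\|^2 .
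$$

Let $\Phi_t^-$ be $\Phi_t$ without the term containing $\nu_t$, and let $z_t$ be its maximizer. Then $z_t$ is determined before the coin of round $t$. Also $\Phi_t^-\le\Phi_{t-1}$, and $\Phi_t^-(z)=\Phi_t^-(z_t)-\frac12\|z-z_t\|^2_{M_t(\lambda_t)}$. Therefore

$$
\max\Phi_t\le\max\Phi_{t-1}+2\nu_t\langle a_t,z_t-\hat\theta_t\rangle+2\nu_t^2\alpha_t^2 .
$$

Summing and evaluating $\Phi_n$ at $\theta$,

$$
\sum_{t\le n}2\nu_t\langle a_t,\Delta_t\rangle\le\tfrac12\lambda_n+\sum_{t\le n}\big[\tfrac12\langle x_t,\Delta_t\rangle^2+2\nu_t\langle a_t,z_t-\hat\theta_t\rangle+2\nu_t^2\alpha_t^2\big].\tag{6}
$$

*The ignored term.* By the AM–GM inequality, $2g_t\langle b_t,\Delta_t\rangle\le16w_t+\langle b_t,\Delta_t\rangle^2/(4w_t)$.

Substituting the three bounds into (4) cancels every term that depends on $\theta$. The event $\{t\le n\}$ is decided before the coin of round $t$. Over that coin, $\nu_ta_t$ has mean zero, and $\tilde g_t^2$ and $\nu_t^2$ have means at most $4/p_t$. Taking expectations proves the lemma. ∎

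*Proof of Theorem 1.* If $\Gamma=0$, the stream is zero and there is nothing to prove. Otherwise choose $(\lambda,a,b)$ whose value $V$ in (1) is at most $1.01\,\Gamma$. Take $w_t$ and $\omega$ from Lemma 1(b). Set $\lambda_t=\lambda+\omega$ and $p_t=\min\{1,B\alpha_t/(2\sum_s\alpha_s)\}$. Then (2) holds.

Since $\|b_t\|^2\le\omega w_t$, we have $\alpha_t^2\le2\ell_t(\lambda)+2w_t$. So

$$
\sum_t\frac{\alpha_t^2}{p_t}\le2\sum_t\ell_t(\lambda)+2\omega+\frac2B\Big(\sum_t\|a_t\|_{t,\lambda}\Big)^2 .
$$

The total coefficient of $\omega$ in Lemma 2 is then $66.5$, and $66.5\sqrt{\pi/2}<84$. With Lemma 1(c), we get $\mathbb ER\le84V+2Be^{-B/6}\Gamma\le90\,\Gamma$. ∎

### A.2 Proof of Theorem 2

**Lemma 3.** *Let $P_0=\varepsilon I$, $\|u_t\|\le1$ and $P_t=P_{t-1}+P_{t-1}^{1/2}u_tu_t^\top P_{t-1}^{1/2}$. If $P_n\preceq\mu I$, then*

$$
\sum_{t\le n}u_tu_t^\top\preceq\frac2{\pi^2}\big(4+\ln(\mu/\varepsilon)\big)^2I .
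$$

*Proof.* Put $z_t=P_{t-1}^{1/2}u_t$ and $Y_t(r)=(P_t+rI)^{-1}$, and fix a unit vector $v$. Since $z_t^\top Y_{t-1}(r)z_t\le1$, the Sherman–Morrison formula gives

$$
\sum_t\langle v,Y_{t-1}(r)z_t\rangle^2\le2v^\top(Y_0(r)-Y_n(r))v\le\frac{2\mu}{(\varepsilon+r)(\mu+r)} .
$$

Now $u_t=P_{t-1}^{-1/2}z_t=\frac1\pi\int_0^\infty Y_{t-1}(r)z_t\,r^{-1/2}dr$. By Minkowski's inequality,

$$
\Big(\sum_t\langle v,u_t\rangle^2\Big)^{1/2}\le\frac{\sqrt2}\pi\int_0^\infty\sqrt{\frac{\mu}{r(\varepsilon+r)(\mu+r)}}\,dr .
$$

The ranges $(0,\varepsilon)$, $(\varepsilon,\mu)$ and $(\mu,\infty)$ contribute at most $2$, $\ln(\mu/\varepsilon)$ and $2$ to the integral. ∎

*Proof of Theorem 2.* The first two steps are deterministic statements about the realized stream. A *phase* is the set of rounds completed with one value of $\gamma$. Within a phase, $P$ increases, and round $t$ raises its trace by $\|b_t\|_P^2/(\gamma s_t)\le s_t/\gamma$. So at all times $P=I/T+\Sigma$ with $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le8$.

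*Step 1: a guess $\gamma>\Gamma$ is never doubled.* Take $(\lambda,a^*,b^*)$ whose value in (1) is below $\gamma$. Since $\lambda<\gamma$,

$$
\sum_t\ell_t(\gamma)\le\gamma,\qquad\sqrt{\gamma/B}\sum_t\|a_t^*\|_{t,\gamma}\le\gamma,\qquad\|b^*\|_*\le\gamma .
$$

Consider the test in step 2 of Algorithm 2, with current price $I/T+\Sigma$. This price dominates the earlier prices of the phase. Bound each minimum $s_t$ by its value at $(a_t^*,b_t^*)$. By Lemma 1(a), the tested quantity is at most

$$
2\gamma+\sum_t\|b_t^*\|_\Sigma+\frac1{\sqrt T}\sum_t\|b_t^*\|+\frac1\gamma\sum_t\|b_t^*\|^2\le(4+\sqrt{4\pi})\gamma<8\gamma .
$$

So the final guess satisfies $\gamma_T\le\max\{1,2\Gamma\}$. Taking $\lambda=1$ and $a=0$ in (1) gives $\Gamma\le3T$. Hence there are at most $L$ phases.

*Step 2: the plan satisfies (2).* Each phase contributes at most $B/(2L)$ to $\sum_tp_t$. Lemma 3, with $\varepsilon=1/T$ and $\mu=9$, gives $\sum u_tu_t^\top\preceq L^2I$ in each phase. Since $b_tb_t^\top/w_t=(\gamma/L)u_tu_t^\top$, a phase with guess $\gamma$ contributes at most $L\gamma I$ to $W_t$. Summing over the guesses used so far gives $W_t\preceq\lambda_tI$.

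*Step 3: the regret.* In a round with guess $\gamma$, comparing with the split $b=0$ gives

$$
\sqrt{\gamma/B}\,\alpha_t\le s_t\le\sqrt{\gamma\,\ell_t(\gamma)/B}.
$$

Therefore $\alpha_t^2/p_t\le\ell_t(\gamma)+16Ls_t$. The sum of $s_t+\ell_t(\gamma)$ over all phases is at most $16\gamma_T$. So the first three terms in Lemma 2 total $O(L\gamma_T)=O(L(1+\Gamma))$.

For the last term, if $B\le6\ln T$, then $2D\le24\,\Gamma\ln T$ by Lemma 1(c). Otherwise its expectation is at most $Te^{-B/6}\le1$. ∎

### A.3 The closed form (3)

Taking $b=0$ shows that (3) is at least $\Gamma$. Conversely, given $(\lambda,a,b)$, put $\lambda'=\lambda+\|b\|_*$. Lemma 1(a) with $\Sigma=I$ gives $\sum_t\|b_t\|_{t,\lambda'}\le\sqrt{\pi d\|b\|_*/2}$. For $B\ge d$, it follows that

$$
\frac1B\Big(\sum_t\sqrt{\ell_t(\lambda')}\Big)^2\le\frac2B\Big(\sum_t\|a_t\|_{t,\lambda}\Big)^2+\pi\|b\|_* .
$$

So (3) is at most $(1+\pi)\Gamma$. ∎

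## B Proofs for lower bounds

### B.1 Moving-target adversaries

In this subsection $\Theta$ is the unit ball of any norm $|\cdot|_\Theta$, and $|\langle\theta,x_t\rangle|\le1$ on $\Theta$. Fix a learner.

A *moving-target adversary* keeps a secret vector $\theta_t$ and a public vector $m_t$, with $m_1=0$. After round $t$ it publishes information that determines $m_{t+1}$, and also determines $y_t$ if $q_t=1$. Let $\mathcal F_t$ be generated by the learner's random seed and everything published in rounds $1,\dots,t$. Then $m_t$, $\hat y_t$ and $q_t$ are $\mathcal F_{t-1}$-measurable.

Let $\tau$ be the first $t\le T$ with $|m_t|_\Theta>1/2$, or $T+1$ if there is none. For $t<\tau$, the label is

$$
y_t=\langle m_t,x_t\rangle+\tfrac12\operatorname{sign}(e_t),\qquad e_t=\langle\theta_t-m_t,x_t\rangle,
$$

where $\operatorname{sign}(0)=0$. For $t\ge\tau$, the label is $\langle\bar\theta,x_t\rangle$, where $\bar\theta=\theta_\tau/\max\{1,|\theta_\tau|_\Theta\}$. All labels lie in $[-1,1]$. Write

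$$
\mathrm{Err}=4D\,\mathbb E(|\theta_\tau|_\Theta-1)_+ .
$$

**Lemma 4.** *Suppose the $\theta_t$ are square integrable and that, on $\{t<\tau\}$:*

1. *$e_t$ is symmetric given $\mathcal F_{t-1}$;*
2. *$\xi_t=\theta_{t+1}-\theta_t$ has mean zero given $\mathcal F_{t-1}$ and $\theta_1,\dots,\theta_t$.*

*Then $\mathbb ER\ge\mathbb E\sum_{t<\tau}\big(|e_t|-e_t^2-\|\xi_t\|_{G_t}^2\big)-\mathrm{Err}$.*

*Proof.* Compare the learner with $\bar\theta$, which has no loss from round $\tau$ on. Let $F_t(\theta)=\sum_{s\le t}(\langle\theta,x_s\rangle-y_s)^2$. We have $\theta_\tau-\bar\theta=(|\theta_\tau|_\Theta-1)_+\bar\theta$, and the residuals of $\bar\theta$ are at most $2$ in absolute value. By convexity,

$$
F_{\tau-1}(\bar\theta)\le F_{\tau-1}(\theta_\tau)+4D(|\theta_\tau|_\Theta-1)_+ .
$$

Next,

$$
F_t(\theta_{t+1})-F_{t-1}(\theta_t)=(\langle\theta_t,x_t\rangle-y_t)^2+\langle\nabla F_t(\theta_t),\xi_t\rangle+\|\xi_t\|_{G_t}^2 ,
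$$

and the middle term has mean zero by condition 2.

By condition 1, $\langle m_t,x_t\rangle=\mathbb E[y_t\mid\mathcal F_{t-1}]$. So the learner's conditional expected loss is at least that of $m_t$. Finally,

$$
(\langle m_t,x_t\rangle-y_t)^2-(\langle\theta_t,x_t\rangle-y_t)^2=|e_t|-e_t^2 .
$$

Sum over $t<\tau$. ∎

We use two such adversaries, each with a scale $\delta>0$.

**The random-walk adversary.** Fix vectors $v_1,\dots,v_T$, and let $v_{T+1}=0$. Let $\epsilon_t$ be i.i.d. symmetric variables of variance one. Set $\theta_t=\delta\sum_{s\le t}\epsilon_sv_s$ and $m_t=\theta_{t-1}$, and publish $\epsilon_t$ after round $t$. Since $\langle v_t,x_t\rangle^2+\|v_t\|^2_{G_{t-1}}=\|v_t\|^2_{G_t}$, Lemma 4 gives

$$
\mathbb ER\ge\delta\,\mathbb E|\epsilon_1|\;\mathbb P(\tau>T)\sum_t|\langle v_t,x_t\rangle|-\delta^2\sum_t\|v_t\|_{G_t}^2-\mathrm{Err}.\tag{7}
$$

**The replenishing adversary.** Let $\Sigma_1\succeq\dots\succeq\Sigma_{T+1}\succ0$, where $\Sigma_1$ is deterministic and $\Sigma_{t+1}$ is $\mathcal F_{t-1}$-measurable. Draw $h_1\sim\mathcal N(0,\Sigma_1)$, and always let $\theta_t=m_t+\delta h_t$. Put

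$$
\sigma_t=\|x_t\|_{\Sigma_t},\qquad v_t=\Sigma_tx_t/\sigma_t,\qquad\zeta_t=\langle h_t,x_t\rangle/\sigma_t .
$$

Note that $\langle v_t,x_t\rangle=\sigma_t$ and $\|v_t\|_{\Sigma_t^{-1}}\le1$. After each round $t<\tau$, the adversary does the following.

1. It draws a fresh $\zeta_t'\sim\mathcal N(0,1)$ and sets $h_t'=h_t+q_t(\zeta_t'-\zeta_t)v_t$. If $q_t=1$, it publishes $\zeta_t$.
2. It writes $h_t'=k_t+h_{t+1}$ as a sum of independent centered Gaussians with covariances $\Sigma_t-\Sigma_{t+1}$ and $\Sigma_{t+1}$, by sampling $k_t$ from its conditional law given the sum. It publishes $k_t$.
3. It sets $m_{t+1}=m_t+\delta j_t$, where $j_t=q_t\zeta_tv_t+k_t$.

**Lemma 5.** *Given $\mathcal F_{t-1}$, we have $h_t\sim\mathcal N(0,\Sigma_t)$ on $\{t\le\tau\}$, and $j_t\sim\mathcal N(0,C_t)$ on $\{t<\tau\}$, where $C_t=q_tv_tv_t^\top+\Sigma_t-\Sigma_{t+1}$. If moreover $\sigma_t\le1$ and $\Sigma_t^{-1}\succeq(B/\lambda)G_{t-1}$ for all $t$, then*

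$$
\mathbb ER\ge\big(\sqrt{2/\pi}\,\delta-2\delta^2\big)\,\mathbb E\sum_{t<\tau}\sigma_t-\delta^2\lambda-\mathrm{Err}.\tag{8}
$$

*Proof.* We use induction on $t$. Condition on $\mathcal F_{t-1}$, which fixes $q_t$. If $x_t=0$, step 1 has no effect. Otherwise $\zeta_t$ is standard normal and $\mathbb E[\zeta_th_t]=v_t$, so $h_t-\zeta_tv_t$ is independent of $\zeta_t$. Hence $h_t'\sim\mathcal N(0,\Sigma_t)$, independently of what step 1 publishes. Step 2 now gives both distributional claims.

We have $e_t=\delta\sigma_t\zeta_t$ and $\xi_t=\delta(j_t+h_{t+1}-h_t)=\delta q_t\zeta_t'v_t$. So Lemma 4 applies. The conditional means of $|e_t|$ and $e_t^2$ are $\sqrt{2/\pi}\,\delta\sigma_t$ and $\delta^2\sigma_t^2$. Also $\|v_t\|^2_{G_t}\le\lambda/B+\sigma_t^2$. Now use $\sum_tq_t\le B$ and $\sigma_t^2\le\sigma_t$. ∎

### B.2 Proof of Theorem 3

Assume $\Gamma>0$, and set $\lambda=\Gamma/5$ and $\kappa=\lambda/B$. For $\Sigma\succ0$, define

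$$
\Sigma_t=\big(\Sigma^{-1}+M_{t-1}(\lambda)/\kappa\big)^{-1}.
$$

Minimizing a quadratic shows that

$$
\sigma_t:=\|x_t\|_{\Sigma_t}=\min_{a+b=x_t}\big(\kappa\|a\|_{t-1,\lambda}^2+\|b\|_\Sigma^2\big)^{1/2}.\tag{9}
$$

**Duality.** We claim that either $\sum_t\ell_t(\lambda)>\lambda$, or some $\Sigma\succ0$ with $\operatorname{tr}\Sigma\le1$ has $\sum_t\sigma_t>\lambda$.

Suppose both fail. The function

$$
\sum_t\big(\kappa\|a_t\|^2_{t-1,\lambda}+\|x_t-a_t\|_\Sigma^2\big)^{1/2}
$$

is convex in $a$ and concave in $\Sigma$. Its minimizers in $a$ lie in the compact set where $\|a_t\|_{t-1,\lambda}\le\|x_t\|_{t-1,\lambda}$ for all $t$. By Sion's theorem and continuity, a single split makes it at most $\lambda$ for all $\Sigma\succeq0$ of trace at most one.

Taking $\Sigma=0$ gives $(\sum_t\|a_t\|_{t,\lambda})^2/B\le\lambda$. Taking $\Sigma=\theta\theta^\top$ gives $\|b\|_*\le\lambda$. Then $\Gamma\le4\lambda$, a contradiction.

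**Case 1: $\sum_t\ell_t(\lambda)>\lambda$.** By continuity, some $\lambda_0>\lambda$ has $\sum_t\ell_t(\lambda_0)=\lambda_0$. Use the random-walk adversary with random signs, $\delta=1/4$ and $v_t=M_t(\lambda_0)^{-1}x_t$. Then

$$
\langle v_t,x_t\rangle=\lambda_0\|v_t\|^2+\|v_t\|^2_{G_t}=\ell_t(\lambda_0),
$$

so $\sum_t\|v_t\|^2\le1$. Thus $\mathbb P(\tau\le T)\le4\mathbb E\|m_\tau\|^2\le1/4$. Also $\|\theta_\tau\|\le\frac12+2\delta=1$, so $\mathrm{Err}=0$. By (7),

$$
\mathbb ER\ge\big(\tfrac3{16}-\tfrac1{16}\big)\lambda_0\ge\Gamma/40 .
$$

**Case 2: $\sum_t\sigma_t>\lambda$.** Use the replenishing adversary with these $\Sigma_t$ and $\delta=1/40$. We have $\operatorname{tr}\Sigma_t\le1$ and $\Sigma_t\preceq I/B$. So $\sigma_t\le1$, $\|v_t\|^2\le1/B$, and (8) applies.

By Sherman–Morrison, $\Sigma_t-\Sigma_{t+1}=\frac{\sigma_t^2}{\kappa+\sigma_t^2}v_tv_t^\top$. So $C_t$ has rank at most one, and

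$$
\operatorname{tr}C_t\le\frac2B,\qquad\sum_{t<\tau}\operatorname{tr}C_t\le1+\operatorname{tr}\Sigma_1\le2 .
$$

Since $m_t$ is a martingale, $\mathbb P(\tau\le T)\le4\mathbb E\|m_\tau\|^2\le8\delta^2$. Hence $\mathbb E\sum_{t<\tau}\sigma_t\ge(1-8\delta^2)\lambda$.

It remains to bound Err. Since $\|m_{\tau-1}\|\le1/2$,

$$
(\|\theta_\tau\|-1)_+\le(\delta\|j_{\tau-1}\|-\tfrac14)_++(\delta\|h_\tau\|-\tfrac14)_+ .
$$

We use the inequality $(z-\frac14)_+\le7z^4$. For the first term,

$$
\mathbb E\|j_{\tau-1}\|^4\le3\,\mathbb E\sum_{t<\tau}(\operatorname{tr}C_t)^2\le12/B ,
$$

so its mean is at most $84\delta^4/B$.

For the second term, let $Z=\delta^2(\|h_\tau\|^2-\operatorname{tr}\Sigma_\tau)$. The event $\{\tau=t\}$ belongs to $\mathcal F_{t-1}$, so Lemma 5 gives

$$
\mathbb EZ^2=2\delta^4\,\mathbb E\operatorname{tr}(\Sigma_\tau^2)\le2\delta^4/B .
$$

If $z=\delta\|h_\tau\|\ge\frac14$, then $Z\ge\frac34z^2$, and so $7z^4\le13Z^2$. The second term therefore has mean at most $26\delta^4/B$.

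Lemma 1(c) gives $D\le10B\lambda$. So $\mathrm{Err}\le4400\,\delta^4\lambda$, and (8) yields

$$
\mathbb ER\ge\delta\lambda\Big[\big(\sqrt{2/\pi}-2\delta\big)(1-8\delta^2)-\delta-4400\,\delta^3\Big]\ge0.65\,\delta\lambda\ge\frac\Gamma{320}.\qquad∎
$$

### B.3 Proof of Theorem 4

Let $\mathcal T$ be the set of powers of two in $[B^2,T]$. Its size $k$ satisfies $\lfloor\frac13\log_2T\rfloor\le k\le\log_2T$. For $n\in\mathcal T$, let $x^{(n)}$ consist of $n$ ones followed by zeros. Taking $\lambda=1$ and $b=0$ gives

$$
\Gamma(x^{(n)},B)\le1+\ln(1+n)+4n/B\le6n/B .
$$

So $1+R^*(x^{(n)},B)=O(n/B)$ by Theorem 1.

Let $\delta=k/(8B)\le1/4$. On the all-ones stream, use the moving-target adversary with $\theta_t=m_t+\delta\epsilon$, where $\epsilon$ is a hidden random sign. After each query, it publishes $\epsilon$, sets $m_{t+1}=\theta_t$ and draws a new sign. Then $\mathbb P(\tau\le T)\le4B\delta^2\le1/4$, and $|\theta_t|\le1$ for all $t\le\tau$.

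Let $\rho_t=\mathbb P(q_t=1)$ in this experiment. Since

$$
\sum_{n\in\mathcal T}\frac1n\sum_{t\le n}t\rho_t\le2\sum_t\rho_t\le2B,
$$

some $n\in\mathcal T$ has $\sum_{t\le n}t\rho_t\le2Bn/k$.

On $x^{(n)}$, run the same adversary for $n$ rounds and then give zero labels. The learner is not told the stream, so these $n$ rounds have the same law as before. Lemma 4 with horizon $n$ gives

$$
\mathbb ER\ge\tfrac34n(\delta-\delta^2)-\delta^2\sum_{t\le n}t\rho_t\ge\frac{n\delta}2-\frac{n\delta}4=\frac{kn}{32B}.\qquad∎
$$

### B.4 Proof of Theorem 5

Let $\mathbf e_1,\dots,\mathbf e_B$ be orthonormal. Stream $j$ first shows each of these vectors $B$ times. It then shows $B^3$ copies of $\mathbf e_j/\sqrt B$.

A learner that knows $j$ predicts $0$ in the first part, at a cost of at most $B$. It queries the $B$ copies of $\mathbf e_j$, and in the second part it predicts their average label divided by $\sqrt B$. This costs at most $B^3\cdot B^{-2}=B$ in expectation.

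Now take a learner that is not told $j$. Under $\theta^*=0$, its behaviour in the first part does not depend on $j$. So for some $j$, it makes at most one expected query on $\mathbf e_j$. On stream $j$, compare $\theta^*=0$ with $\theta^*=\mathbf e_j/2$.

The Kullback–Leibler divergence from a fair sign to a sign of mean $\mu\in[0,\frac12]$ is $-\frac12\ln(1-\mu^2)\le\mu^2$. By the chain rule, the divergence between the two transcripts is at most $\frac14+B\cdot\frac1{4B}=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

In each round of the second part, the squared errors of any prediction under the two hypotheses sum to at least $1/(8B)$. So the two expected regrets sum to at least $B^2/16$. ∎

## C Proof of Theorem 6

Write $|\theta|_\Theta=\max_i\|\theta\|_{Q_i}$. For each $Q$ in the definition of $\Gamma_\Theta$, apply Appendix A.1 to the inputs $Q^{-1/2}x_t$ and the set $Q^{1/2}\Theta$, which lies in the unit ball. This proves the upper bound, and also gives $D\le2B\,\Gamma_\Theta$.

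For the lower bound, assume $\Gamma_\Theta>0$, and set $\lambda=\Gamma_\Theta/15$ and $\kappa=\lambda/B$. Define

$$
\mathcal Q=\Big\{\sum_i\pi_iQ_i:\pi_i\ge\tfrac1N,\ \sum_i\pi_i\le3\Big\},\qquad\mathcal S=\{\Sigma\succ0:\max_i\operatorname{tr}(Q_i\Sigma)\le1\},
$$

and $\sigma_t(\Sigma,Q)=\|x_t\|_{(\Sigma^{-1}+BQ+G_{t-1}/\kappa)^{-1}}$. The set $\mathcal Q$ is compact and convex, and each $Q_i$ is dominated by one of its members.

**Duality.** We claim that one of the following holds.

- **(a)** Some vectors $v_t$ satisfy $\beta(v)^2:=\max_i\sum_t\|v_t\|_{Q_i}^2\le1$ and $f(v):=\sum_t(2\langle v_t,x_t\rangle-\|v_t\|^2_{G_t})\ge\lambda$.
- **(b)** Some $\Sigma\in\mathcal S$ has $\sum_t\sigma_t(\Sigma,Q)\ge\lambda$ for all $Q\in\mathcal Q$.

Suppose (a) fails. Since $f$ is concave and $f(0)=0$, rescaling gives $f(v)\le\lambda\max\{1,\beta(v)\}\le\lambda+\lambda\beta(v)^2$ for all $v$. Apply Sion's theorem to $f(v)-\lambda\sum_t\|v_t\|_Q^2$ and maximize over $v$. This yields $Q'\in\mathcal Q$ with

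$$
\sum_t\|x_t\|^2_{(\lambda Q'+G_t)^{-1}}\le\lambda .
$$

Suppose (b) also fails. As in (9), $\sigma_t$ is concave in $\Sigma$. It is convex in $Q$, because for $x_t\ne0$ the function

$$
\sigma_t^{-2}=\min\{\|v\|^2_{\Sigma^{-1}+BQ+G_{t-1}/\kappa}:\langle v,x_t\rangle=1\}
$$

is positive and concave in $Q$. By Sion's theorem, some $Q''\in\mathcal Q$ has $\sum_t\sigma_t(\Sigma,Q'')\le\lambda$ for all $\Sigma\in\mathcal S$. The duality argument of Appendix B.2, with $\mathcal S$ in place of the trace ball, then gives a split with

$$
\frac1B\Big(\sum_t\|a_t\|_{(\lambda Q''+G_t)^{-1}}\Big)^2\le\lambda,\qquad\Big(\sum_t\|b_t\|_\Sigma\Big)^2\le\lambda^2\max_i\operatorname{tr}(Q_i\Sigma)\ \text{ for all }\Sigma\succeq0 .
$$

The map $\Sigma\mapsto(\sum_t\|b_t\|_\Sigma)^2$ is concave, being a sum of geometric means of nonnegative linear functions. Apply Sion's theorem to $(\sum_t\|b_t\|_\Sigma)^2-\lambda^2\operatorname{tr}(Q\Sigma)$. This gives $Q'''\in\mathcal Q$ with $\sum_t|\langle\theta,b_t\rangle|\le\lambda\|\theta\|_{Q'''}$ for all $\theta$.

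Normalize $Q'+Q''+Q'''$ to a convex combination $Q$ of the $Q_i$. Then $9Q$ dominates all three matrices. With ridge parameter $9\lambda$,

$$
\Gamma(Q^{-1/2}x,B)\le9\lambda+\lambda+\lambda+3\lambda<\Gamma_\Theta,
$$

a contradiction. This proves the claim.

**The adversaries.** Let $\delta=1/(16\ln(3N))$. In case (a), use the random-walk adversary with standard Gaussian $\epsilon_t$. In case (b), use the replenishing adversary with

$$
\pi_{t,i}=\frac1N\exp\Big(\sum_{s<t}q_s\|v_s\|^2_{Q_i}\Big),\quad Q^{(t)}=\sum_i\pi_{t,i}Q_i,\quad\Sigma_t=\big(\Sigma^{-1}+BQ^{(t)}+G_{t-1}/\kappa\big)^{-1}.
$$

These matrices decrease, and $\Sigma_{t+1}$ is $\mathcal F_{t-1}$-measurable. Since $v_tv_t^\top\preceq\Sigma_t\preceq\Sigma$, we have $\|v_t\|_{Q_i}\le1$. Since $x_tx_t^\top$ is among the $Q_i$, we have $\sigma_t\le1$. So (8) applies.

Moreover $\|v_t\|^2_{Q^{(t)}}\le1/B$. As $e^z\le1+2z$ on $[0,1]$, each query raises $\sum_i\pi_{t,i}$ by at most $2/B$. Therefore $Q^{(t)}\in\mathcal Q$ throughout, and $\sum_{t<\tau}q_t\|v_t\|^2_{Q_i}\le\ln(3N)$ for each $i$.

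In both cases, $Q_i^{1/2}\theta_\tau$ is thus a sum of conditionally centered Gaussian increments whose covariance traces total at most $V=2\delta^2\ln(3N)$.

**Lemma 6.** *Such a sum $Z$ satisfies $\mathbb E\cosh(s\|Z\|)\le e^{s^2V/2}$ for all $s>0$.*

*Proof.* The function $\psi(z)=\cosh(s\|z\|)$ has Hessian at most $s^2\psi(z)I$. For $h\sim\mathcal N(0,C)$, Gaussian integration by parts shows that $\phi(r)=\mathbb E\psi(z+\sqrt r\,h)$ satisfies $\phi'\le\frac12s^2\operatorname{tr}(C)\,\phi$. So $\psi$ of the partial sums, multiplied by $\exp(-\frac12s^2\sum\operatorname{tr}C)$, is a supermartingale. ∎

Take $s=64\ln(3N)$ and sum over $i$. This gives $\mathbb Ee^{s|\theta_\tau|_\Theta}\le2N(3N)^{16}$. By Jensen's inequality, the same bound holds for $m_\tau=\mathbb E[\theta_\tau\mid\mathcal F_{\tau-1}]$. Consequently, $\mathbb P(\tau\le T)$ and $\mathbb E(|\theta_\tau|_\Theta-1)_+$ are both at most $(3N)^{-15}$. Since $D\le30B\lambda\le30N\lambda$, we get $\mathrm{Err}\le\delta\lambda/1000$.

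**Conclusion.** In case (a), let $K=\sum_t|\langle v_t,x_t\rangle|$. Then $2K\ge\lambda+\sum_t\|v_t\|^2_{G_t}$, and (7) gives

$$
\mathbb ER\ge(0.79-2\delta)\delta K-\mathrm{Err}\ge\delta\lambda/4 .
$$

In case (b), $Q^{(t)}$ increases with $t$. So on $\{\tau>T\}$ we have $\sum_t\sigma_t\ge\sum_t\sigma_t(\Sigma,Q^{(T)})\ge\lambda$, and (8) again gives $\mathbb ER\ge\delta\lambda/4$.

Finally, $\delta\lambda/4=\Gamma_\Theta/(960\ln(3N))$. ∎
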